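# Inverting the Responsible Softmax Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsible softmax layer of Coatney estimates $K$ class weights from a batch by $C$ steps of the EM algorithm and uses them to reweight a softmax. The output of an ordinary softmax determines its logits up to one constant per sample. We ask when responsible softmax has this property, on a single batch and with the starting weights held fixed.

We show that the layer is invertible for all batch sizes and all positive starting weights exactly when $(K-2)(C-2)\le 1$. In that range, a network that ends in a bias and this layer is a reparametrization of the ordinary softmax network. Outside it, there are data sets and starting weights for which a single fully connected layer has a local minimum of the cross-entropy that is not global.

When $K$ may grow, the same threshold appears in computation. For $C\le2$ the layer can be inverted to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$. For each fixed $C\ge3$, inversion is PPAD-hard even with uniform starting weights and constant accuracy. Training one fully connected layer to inverse polynomial accuracy is then also PPAD-hard.

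# Chapter 1. Introduction

## 1.1 Introduction

This paper concerns the responsible softmax (RS) layer, which Coatney [Coa20] proposed for classification with imbalanced data. The layer exponentiates a batch of logits and treats the results as class likelihoods. It applies $C$ steps of a *responsibility map* to a vector of class weights, and then multiplies the likelihoods by the final weights. In [Coa20] the number $C$ is chosen from numerical experiments, and small values are recommended.

We ask whether the logits can be recovered from the output. The answer matters for training. Softmax regression has a convex loss, and an invertible layer can only change the coordinates in which that loss is written. A layer that folds its input space can create new local minima. We prove three results, all for one batch with the starting weights held fixed.

1. The layer is invertible for every batch size and all positive starting weights if and only if $C\le2$, or $K=2$, or $K=C=3$. These are also exactly the cases in which a network with one fully connected layer never has a non-global local minimum (theorem 4.10).
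2. If $K\ge5$ and $C\ge3$, or if $K\ge4$ and $C\ge4$, both properties fail for *every* choice of starting weights, on a suitable batch (theorem 4.11).
3. For $C\le2$ a simple iteration inverts the layer to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$ (theorem 3.4). For fixed $C\ge3$ and unrestricted $K$, inversion to constant accuracy is PPAD-hard, and so is training to inverse polynomial accuracy (theorem 5.3 and corollary 5.4).

The experiments of [Coa20] use at least five classes and $C=1,4,8,16$. The first value therefore lies on one side of the threshold and the rest lie on the other.

Several lines of earlier work are related. The responsibility map is the EM update for mixing coefficients [DLR77, Cov84], which Saerens et al. [SLD02] used to adapt a classifier to new class frequencies. The question of whether this map is one-to-one is set aside in [Coa20, §3.1]. On the open simplex it is, by Sinkhorn's scaling theorem [Sin67]. This does not settle the question for the layer, because the logits enter again at every step.

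A second example is the invertible residual network [BGC+19], in which $A\mapsto A+\mu(A)$ is inverted under the assumption that $\mu$ is a contraction. The RS layer has this form, but its $\mu$ is not a contraction. We use instead the oscillation norm familiar from matrix scaling [FL89]. Our iteration for $C=1$ is of the kind used in unbalanced optimal transport [CPSV18].

A final example is the literature on negative results. Auer et al. [AHW96] showed that a poorly matched loss and transfer function can give a single neuron many local minima. Lei et al. [LJDD19] showed that deciding whether a ReLU network attains a given output is NP-hard. The RS layer attains every positive output, so here the difficulty lies only in finding a preimage. We measure it with the Pure-Circuit problem of Deligkas et al. [DFHM22]. We know of no earlier result on the invertibility of the RS layer or on the local minima of its loss.

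Chapter 2 fixes notation and reduces the layer to a map of the bias. Chapter 3 treats the invertible cases. Chapter 4 constructs folds in all other cases. Chapter 5 proves the hardness results and lists what remains open.

# Chapter 2. Background

## 2.1 The Responsible Softmax Layer

Throughout, $K\ge2$, $N\ge1$ and $C\ge0$ are integers. Let $\mathbf 1$ be the vector of ones and put $V=\mathbb R^K/\mathbb R\mathbf 1$. The oscillation $\|x\|=\max_kx_k-\min_kx_k$ is a norm on $V$. We write $|x|_\infty$ for the maximum norm and $t^+=\max(t,0)$.

The softmax $\sigma_k(x)=e^{x_k}/\sum_je^{x_j}$ is a diffeomorphism from $V$ onto the open probability simplex, and

$$|\log\sigma_k(x)-\log\sigma_k(x')|\le\|x-x'\|.\tag{2.1}$$

It acts on matrices column by column. For a matrix $A$ with columns $a_n$ and a vector $b$, the matrix $A+b$ has columns $a_n+b$.

Fix a probability vector $\pi_0$ with positive entries, called the *starting weights*. Given logits $A\in\mathbb R^{K\times N}$, let $F=e^A$ entrywise and iterate the responsibility map

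$$\pi_{c+1,k}=\frac1N\sum_{n=1}^N\frac{\pi_{c,k}F_{kn}}{\sum_j\pi_{c,j}F_{jn}}.\tag{2.2}$$

Write $\mu_c(A)=\log\pi_c$. The output of the layer [Coa20, (4.9)] is

$$Y_C(A)=\sigma\big(A+\mu_C(A)\big).$$

Adding a constant to a column of $A$ does not change the output. So $Y_C$ maps $V^N$ to the set $\mathcal Y$ of positive $K\times N$ matrices with unit column sums. We call the layer *invertible* if this map is one-to-one.

For targets $T$, the loss is $L_C=-\frac1N\sum_{k,n}T_{kn}\log Y_C(A)_{kn}$. The *one-layer network* on inputs $X$ has logits $A=WX+b$, with trainable $W$ and $b$. The whole data set forms one batch, and $\pi_0$ is constant, as it is in the backward pass of [Coa20].

**Example 2.1 (Repeated inputs).** Let $T\in\mathcal Y$ be rational with common denominator $J$. The data set $\mathcal D_T$ contains $J$ copies of the $n$-th standard basis vector of $\mathbb R^N$, of which $JT_{kn}$ carry the one-hot label $k$. Repeating every column $J$ times does not change (2.2). Hence the loss of the one-layer network on $\mathcal D_T$ is a constant plus $D(T,Y_C(W+b))$, where

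$$D(T,Y)=\frac1N\sum_{k,n}T_{kn}\log\frac{T_{kn}}{Y_{kn}}.$$

## 2.2 The Bias Map

For fixed $A$, define the *bias map* $B_A(b)=b+\mu_C(A+b)$, so that

$$Y_C(A+b)=\sigma\big(A+B_A(b)\big).\tag{2.3}$$

Since $B_A(b+t\mathbf 1)=B_A(b)+t\mathbf 1$, it induces a map of $V$. It is a diffeomorphism of $\mathbb R^K$ exactly when it is a diffeomorphism of $V$.

Every element of $V^N$ is uniquely $E+b$, where the first column of $E$ is zero and $b\in V$. In these coordinates

$$\sigma^{-1}\circ Y_C:(E,b)\longmapsto\big(E,B_E(b)\big).\tag{2.4}$$

To compute $B_A$, put $h(z)_k=\log\frac1N\sum_n\sigma_k(a_n+z)$. Then $B_A(b)=z^C$, where

$$z^0=b+\mu_0,\qquad z^{c+1}=b+h(z^c).\tag{2.5}$$

Superscripts on vectors always count steps.

**Lemma 2.2.** *Let $g(z)=z-h(z)$ and $\Delta=\max_n\|a_n\|$. The Jacobian matrix of $g$ has positive entries and unit row sums. In the norm $\|\cdot\|$, the map $g$ is $1$-Lipschitz, $h$ is $2$-Lipschitz, and $\|g(z)\|\le\Delta$.*

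*Proof.* We have
$$g(z)_k=-\log\frac1N\sum_n\frac{F_{kn}}{\sum_jF_{jn}e^{z_j}}.$$
The bound on $\|g\|$ follows from $F_{kn}\le e^\Delta F_{jn}$. With $y_{kn}=\sigma_k(a_n+z)$, differentiation gives $\partial g_k/\partial z_j=\sum_ny_{kn}y_{jn}/\sum_ny_{kn}$. These numbers are positive and sum to one over $j$. Such a matrix does not increase oscillation. □

**Lemma 2.3.** *For every $C$, the map $B_A:V\to V$ is proper and onto. In particular, $Y_C$ maps onto $\mathcal Y$.*

*Proof.* Summing (2.5) gives $B_A(b)=(C+1)b+\mu_0-\sum_{c<C}g(z^c)$. Thus $B_A(b)-(C+1)b$ is bounded in $V$, and $B_A$ is proper. For any $z$, the map $b\mapsto b-(B_A(b)-z)/(C+1)$ has bounded image, so it has a fixed point by Brouwer's theorem. The last claim follows from (2.4). □

Brouwer's theorem is used in a similar way for other layers in [JH25].

## 2.3 Results Used Later

Besides invariance of domain and Pinsker's inequality, we need two published theorems. The first is due to Hadamard.

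**Theorem 2.4** [Gor72]. *A proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobian determinant never vanishes is a diffeomorphism.*

An instance of *Pure-Circuit* is a finite set of nodes and gates in which each node is the output of exactly one gate. Cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 2.5** [DFHM22, Theorem 2.1]. *Pure-Circuit is PPAD-complete.*

Thus a polynomial time algorithm for Pure-Circuit would give one for every problem in PPAD, including the computation of Nash equilibria of two-player games.

# Chapter 3. The Invertible Cases

## 3.1 The Derivative of the Bias Map

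Differentiate (2.5) in a direction $v$. By lemma 2.2, $DB_A(b)[v]=x^C$, where

$$x^0=v,\qquad x^{c+1}=v+x^c-P_cx^c,\tag{3.1}$$

and each $P_c$ has positive entries and unit row sums. If $x$ is not constant, every entry of $P_cx$ lies strictly between $\min x$ and $\max x$. In particular, $\|P_cx\|<\|x\|$.

**Lemma 3.1.** *Suppose $(K-2)(C-2)\le1$. If $v$ is not constant, then $x^C$ is not constant.*

*Proof.* The hypothesis means that $C\le2$, or $K=2$, or $K=C=3$.

*The case $C\le2$.* There is nothing to prove for $C=0$. Since $x^1=2v-P_0v$, we have $\|x^1\|>\|v\|$. Substituting $2v=x^1+P_0v$ into the next step gives
$$2x^2=3x^1-2P_1x^1+P_0v.$$
Therefore $2\|x^2\|\ge\|x^1\|-\|v\|>0$.

*The case $K=2$.* Say $v_1>v_2$. If $x^c_1>x^c_2$, then $x^c-P_cx^c$ has a positive first entry and a negative second entry. So $x^{c+1}_1>x^{c+1}_2$, and the claim follows by induction.

*The case $K=C=3$.* Adding a constant to $v$ adds the same constant to every $x^c$. After relabeling and scaling, we may take $v=(1,s,0)$ with $0\le s\le1$. The entries of $P_0v$ lie in $(0,1)$, so
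$$x^1_1>1,\qquad 2s-1<x^1_2<2s,\qquad x^1_3<0.$$
Hence $\max x^1\le x^1_1+(2s-1)^+$ and $\min x^1\ge x^1_3-(1-2s)^+$. It follows that
$$x^2_1>1-(2s-1)^+,\qquad x^2_3<(1-2s)^+,$$
and so $x^2_1-x^2_3>1-|2s-1|\ge0$.

Thus $x^2$ attains its maximum at some $i\ne3$ and its minimum at some $j\ne1$, with $i\ne j$. This forces $i<j$, so $v_i\ge v_j$. Finally,
$$x^3_i-x^3_j=(v_i-v_j)+\big(x^2_i-(P_2x^2)_i\big)+\big((P_2x^2)_j-x^2_j\big)>0.\qquad\square$$

**Theorem 3.2.** *If $(K-2)(C-2)\le1$, then for all $N$ and $\pi_0$, every $B_A$ is a diffeomorphism, and so is $Y_C:V^N\to\mathcal Y$.*

*Proof.* By lemmas 2.3 and 3.1, theorem 2.4 applies to $B_A$ on $V$. The map (2.4) is then a smooth bijection with a nonsingular block triangular derivative. □

**Corollary 3.3.** *Suppose $(K-2)(C-2)\le1$, and let a network have logits $A(W)+b$, with $A$ of class $C^1$. Let $L_{\rm sm}$ be its loss under ordinary softmax. Then $L_C=L_{\rm sm}\circ\Gamma$ for a diffeomorphism $\Gamma$ of the parameter space. For the one-layer network, every critical point of $L_C$ is a global minimum.*

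*Proof.* Take $\Gamma(W,b)=(W,B_{A(W)}(b))$ and use (2.3). For the one-layer network, $L_{\rm sm}$ is convex. □

## 3.2 An Iterative Algorithm for the Inverse

Given rational $Y\in\mathcal Y$, rational $\pi_0$ and $0<\epsilon\le1$, the *inversion problem* asks for rational logits $A'$ with

$$|\log Y_C(A')_{kn}-\log Y_{kn}|\le\epsilon\quad\text{for all }k,n.\tag{3.2}$$

A solution always exists by lemma 2.3. Take $A=\log Y$. By (2.1) and (2.3), it is enough to find $b$ with $\|B_A(b)\|<\epsilon$ and then round $A+b$.

Put $\Delta_0=1+\|\mu_0\|+\max_n\|a_n\|$. For $C=2$ we treat $w=z^1$ as a second unknown and define

$$\Phi(b,w)=\Big(\tfrac12\big[w-\mu_0+g(b+\mu_0)\big],\ \tfrac13\big[\mu_0-g(b+\mu_0)+2g(w)\big]\Big).$$

The following algorithm uses the standard device of shrinking a nonexpansive map slightly [Bro67].

> **Algorithm 1. Inversion for $C=2$**
>
> 1. Set $\delta\leftarrow\epsilon/(14\Delta_0)$ and $(b,w)\leftarrow(0,0)$.
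> 2. Repeat $\lceil\delta^{-1}\log\delta^{-1}\rceil$ times: $(b,w)\leftarrow(1-\delta)\,\Phi(b,w)$.
> 3. Return $A+b$.

**Theorem 3.4.** *For $C\le2$ and any $K$, the inversion problem can be solved with $O\big((\Delta_0/\epsilon)\log(2\Delta_0/\epsilon)\big)$ evaluations of the responsibility map. The running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* For $C=0$, take $b=-\mu_0$. For $C=1$, we have $B_A(b)=2(b-\Psi(b))$ with $\Psi(b)=\frac12(g(b+\mu_0)-\mu_0)$. The map $\Psi$ is a contraction with ratio $\frac12$, and $\|\Psi(0)\|\le\Delta_0$, so we iterate it.

Let $C=2$, and give pairs the norm $\max(\|b\|,\|w\|)$. By lemma 2.2, $\Phi$ is $1$-Lipschitz and preserves the ball of radius $\Delta_0$. So the iterates $\xi_t$ of algorithm 1 satisfy
$$\|\Phi(\xi_t)-\xi_t\|\le\|\Phi(\xi_t)-\xi_{t+1}\|+\|\xi_{t+1}-\xi_t\|\le\big(\delta+(1-\delta)^t\big)\Delta_0.$$
At termination, the residual $(r_1,r_2)=\Phi(b,w)-(b,w)$ has norm at most $\epsilon/7$. Direct substitution gives
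$$2r_1=w-z^1,\qquad 2r_1+3r_2=-2\big(b+h(w)\big).$$
Hence
$$\|B_A(b)\|\le\|b+h(w)\|+2\|z^1-w\|\le\Big(\frac52+4\Big)\frac\epsilon7<\epsilon.$$

The iteration contracts with ratio $1-\delta$, so a rounding error $e$ per step moves the result by at most $e/\delta$. Also $\Delta_0$ is polynomially bounded in the input size. Polynomial precision therefore suffices. □

# Chapter 4. Folds of the Layer

## 4.1 A Piecewise Linear Limit

When logits are large and columns occur with very different frequencies, sums behave like maxima. This is the usual tropical limit [Lit07].

**Definition 4.1 (Template).** A *template* consists of a start $\nu\in\mathbb Z^K$ and $M$ columns $\alpha_n\in(\mathbb Z\cup\{-\infty\})^K$ with integer weights $\omega_n$. We require $\max_n\omega_n=0$, and every row and every column must have a finite entry.

At a point $z$, a class maximizing $\alpha_{jn}+z_j$ is a *leader* of column $n$. The *contribution* of column $n$ to class $k$ is

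$$\omega_n+\alpha_{kn}+z_k-\max_j(\alpha_{jn}+z_j),$$

which is at most $\omega_n$. Let $\hat h(z)_k$ be the largest contribution to class $k$, and define

$$\hat z^0=b+\nu,\qquad \hat z^{c+1}=b+\hat h(\hat z^c),\qquad \hat B(b)=\hat z^C.$$

A template is *realized* with integers $H$ and $q\ge2$ as follows. Replace each $-\infty$ by $-H$, and put $\tau=\log q$ and $\Omega=-\min_n\omega_n$. The batch $A$ consists of $q^{\omega_n+\Omega}$ copies of the column $\tau\alpha_n$, for each $n$.

**Lemma 4.2.** *Let $\Lambda$ bound the absolute values of all finite numbers in a template. For each $\rho$ there is $H_0$, depending only on $\Lambda$, $C$ and $\rho$, with the following property. If $H\ge H_0$, then for all $q$, all $\pi_0$ and all $|b|_\infty\le\rho$,*

$$\big|\tau^{-1}B_A(\tau b)-\hat B(b)\big|_\infty\le\frac{2^C}{\tau}\Big(|\mu_0-\tau\nu|_\infty+\log(MK)\Big).$$

*Proof.* If $|z|_\infty\le\rho'$, every finite entry contributes at least $-3\Lambda-2\rho'$. Hence all $\hat z^c$ lie in a box $|z|_\infty\le\rho'$, with $\rho'$ depending only on $\Lambda$, $C$ and $\rho$. If $H>4\Lambda+4\rho'$, then on this box an entry $-H$ never leads a column and contributes less than $-3\Lambda-2\rho'$. So the replacement does not change $\hat B(b)$, and we may assume all entries are finite.

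Now $q^\Omega\le N\le Mq^\Omega$, and
$$e^{h(\tau z)_k}=\sum_{n=1}^M\frac{q^{\omega_n+\Omega}}{N}\,\sigma_k\big(\tau(\alpha_n+z)\big).$$
If column $n$ contributes $u$ to class $k$, the $n$-th term lies between $q^u/(MK)$ and $q^u$. Thus $|h(\tau z)-\tau\hat h(z)|_\infty\le\log(MK)$ for all $z$.

The map $\hat h$ is $2$-Lipschitz in the maximum norm. So the errors $e_c=|z^c(\tau b)-\tau\hat z^c(b)|_\infty$ satisfy $e_{c+1}\le2e_c+\log(MK)$, which gives the bound. □

## 4.2 Folds and Local Minima

**Definition 4.3 (Fold).** A continuous map $G:V\to V$ *folds* if there are a compact set $U$ and an open ball $O$ such that
$$G(\partial U)\cap\overline O=\varnothing,\qquad G(U)\cap O\ne\varnothing,\qquad O\not\subset G(U).$$

These conditions survive every sufficiently small uniform perturbation of $G$ on $U$. Folding is also unaffected by translating or rescaling the source and the target.

**Lemma 4.4.** *If $B_A$ folds, then the layer is not invertible. Moreover, for the same $\pi_0$ and some rational $T\in\mathcal Y$, the loss of the one-layer network on $\mathcal D_T$ has a local minimum that is not global.*

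*Proof.* If $B_A$ were one-to-one, invariance of domain would make $B_A(U)\cap O$ both open and closed in $O$. This is impossible because $O$ is connected. By (2.3), the layer is not invertible.

After a translation we may assume that the first column of $A$ is zero. By connectedness, $O$ contains a boundary point $w=B_A(b_*)$ of the compact set $B_A(U)$, with $b_*\in U$. In the coordinates (2.4), let $\mathcal U$ be the product of a closed ball centered at $E=A$ with $U$. Put $Y_*=Y_C(A+b_*)$.

The map (2.4) preserves $E$, and $w\notin B_A(\partial U)$. Therefore $Y_*\notin Y_C(\partial\mathcal U)$. For the same reason, $\sigma(A+w')\notin Y_C(\mathcal U)$ whenever $w'\notin B_A(U)$. So the open set $\mathcal Y\setminus Y_C(\mathcal U)$ contains rational points $T$ arbitrarily close to $Y_*$.

The function $D$ is continuous and vanishes only when its arguments agree. For $T$ close enough to $Y_*$, we therefore have
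$$D(T,Y_*)<\min_{Y\in Y_C(\partial\mathcal U)}D(T,Y).$$
The minimum of $D(T,Y_C(\cdot))$ on $\mathcal U$ is then attained in the interior, and it is positive. The global minimum is zero by lemma 2.3. Example 2.1 completes the proof. □

The proof gives a little more. No path along which the loss is nonincreasing leads from this local minimum to a global one.

## 4.3 Two Basic Examples

Write $[u]_s^t=\max(s,\min(t,u))$ for $s\le t$.

**Definition 4.5 (Forest program).** A *forest program* specifies, for each step $c=0,\dots,C-1$, a rooted forest of depth at most two on the classes. It defines
$$x^0=b,\qquad x^{c+1}=b+f_c(x^c).$$
Here $f_c(x)_k=0$ if $k$ is a root at step $c$, and $f_c(x)_k=[x_k-x_p+\theta]_s^t$ if $k$ has parent $p$. The integers $\theta,s,t$ lie in $[-5,5]$ and may depend on $c$ and $k$.

Call a program *bent* if $x^C(0)=0$ and there is a nonzero linear functional $\varphi$ on $V$ such that, for $b$ near zero:

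- $\varphi(x^C(b))\ge0$;
- $x^C(b)$ is constant only when $b$ is constant.

The map $x^C$ of a bent program folds. Indeed, take $U$ to be a small closed ball about $0$ in $V$, and $O$ a sufficiently small ball about $0$. A bent program stays bent if we add a class that is a childless root at every step, since that class has $x^C_k=b_k$.

Each example below gives a template for which $\hat B(b)-\hat B(0)=x^C(b)$ near $b=0$, with a bent program. The tables list contributions along the orbit of $b=0$, and a dot stands for $-\infty$. Every column has a unique leader $p$ along this orbit. So a small displacement $x$ changes its contribution to class $k$ by $x_k-x_p$, and only the largest contributions matter. Near zero, $u=[u]_{-1}^1$ and $u^+=[u]_0^1$, so the resulting formulas are those of forest programs.

**Example 4.6 ($K=3$, $C\ge4$).** Take
$$\alpha_1=(0,0,4),\quad\alpha_2=(\cdot,0,6),\quad\alpha_3=(\cdot,0,\cdot),\quad\omega=(0,-2,-2),\quad\nu=(0,-1,2-5C).$$
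For $c\le C-1$ the orbit is $\hat z^c=(0,-1,\zeta)$ with $\zeta=2-5(C-c)$.

| step | $\hat z^c$ | column 1 | column 2 | column 3 |
|---|---|---|---|---|
| $c\le C-2$ | $(0,-1,\zeta)$, $\zeta\le-8$ | $(0,-1,\zeta+4)$ | $(\cdot,-2,\zeta+5)$ | $(\cdot,-2,\cdot)$ |
| $c=C-1$ | $(0,-1,-3)$ | $(-1,-2,0)$ | $(\cdot,-6,-2)$ | $(\cdot,-2,\cdot)$ |

Thus
$$f_c(x)=(0,\ x_2-x_1,\ x_3-x_2)\quad(c\le C-2),\qquad f_{C-1}(x)=\big(x_1-x_3,\ (x_2-x_3)^+,\ 0\big).$$
Normalize $b_1=0$. Induction gives $x^c=\big(0,\,(c+1)b_2,\,(c+1)b_3-\binom{c+1}2b_2\big)$ for $c\le C-1$. With $u=\binom{C+1}2b_2-Cb_3$, the last step gives
$$x^C=b_2\Big(-C,\ 1,\ \frac{C+1}2\Big)+\Big(u,\ u^+,\ -\frac uC\Big).$$
The functional $\varphi(x)=-(C-1)x_1+(3C+1)x_2-(2C+2)x_3$ vanishes on $\mathbf 1$ and on the first summand. Hence
$$\varphi(x^C)=(3C+1)u^+-\Big(C-3-\frac2C\Big)u.$$
For $C\ge4$ we have $0<C-3-2/C<3C+1$, so this is positive unless $u=0$. If $x^C$ is constant, then $u=0$, and then $b_2=b_3=0$. The program is bent.

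**Example 4.7 ($K=4$, $C=3$).** Take
$$\alpha_1=(0,-1,\cdot,4),\quad\alpha_2=(\cdot,0,2,\cdot),\quad\alpha_3=(0,\cdot,4,\cdot),\quad\alpha_4=(\cdot,0,\cdot,7),$$
with $\omega=(0,-2,-2,-2)$ and $\nu=(0,0,-7,-14)$.

| $c$ | $\hat z^c$ | column 1 | column 2 | column 3 | column 4 |
|---|---|---|---|---|---|
| 0 | $(0,0,-7,-14)$ | $(0,-1,\cdot,-10)$ | $(\cdot,-2,-7,\cdot)$ | $(-2,\cdot,-5,\cdot)$ | $(\cdot,-2,\cdot,-9)$ |
| 1 | $(0,-1,-5,-9)$ | $(0,-2,\cdot,-5)$ | $(\cdot,-2,-4,\cdot)$ | $(-2,\cdot,-3,\cdot)$ | $(\cdot,-2,\cdot,-3)$ |
| 2 | $(0,-2,-3,-3)$ | $(-1,-4,\cdot,0)$ | $(\cdot,-3,-2,\cdot)$ | $(-3,\cdot,-2,\cdot)$ | $(\cdot,-8,\cdot,-2)$ |

Thus
$$\begin{aligned}f_0(x)&=(0,\ x_2-x_1,\ x_3-x_1,\ x_4-x_2),\\ f_1(x)&=(0,\ (x_2-x_1)^+,\ x_3-x_1,\ x_4-x_2),\\ f_2(x)&=(x_1-x_4,\ x_2-x_3,\ 0,\ 0).\end{aligned}$$
With $b_1=0$ we get
$$\begin{aligned}x^1&=(0,\ 2b_2,\ 2b_3,\ 2b_4-b_2),\\ x^2&=(0,\ b_2+2b_2^+,\ 3b_3,\ 3b_4-3b_2),\\ x^3&=(3b_2-3b_4,\ 2b_2+2b_2^+-3b_3,\ b_3,\ b_4).\end{aligned}$$
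The functional $\varphi(x)=-x_1+x_2+3x_3-3x_4$ vanishes on $\mathbf 1$, and $\varphi(x^3)=|b_2|$. If $x^3$ is constant, then $b_2=0$ and $-3b_3=b_3=b_4$, so $b=0$. This program is also bent.

## 4.4 A Majority Class as a Clock

The two examples use very uneven starting weights. One extra class removes that need and lets the layer run any forest program.

The idea is to give each step its own group of columns. The extra class holds almost all of the weight, and the other weights decay. A group is too rare to matter before its turn. After its turn, it is absorbed by the majority class.

**Lemma 4.8.** *Let a forest program with $C\ge1$ steps act on classes $1,\dots,K-1$, and add a class $0$. Put $\Lambda=50C^2+30$. There are a template with $\nu=0$, at most $2CK$ columns and finite numbers bounded by $\Lambda$, and an integer vector $m\in[-\Lambda,0]^K$ with $m_0=0$, such that the following hold.*

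1. *Each class is the only finite entry of some column, and that entry is nonnegative.*
2. *If $b_0=0$, then $\hat B(b)_0=0$.*
3. *If $b_0=0$, and either $|b|_\infty\le6$ or $|\hat B(b)-m|_\infty\le1$, then $\hat B(b)=m+\big(0,x^C(b_1,\dots,b_{K-1})\big)$.*

*Proof.* Let $\gamma_c=50c(2C-c)$. For $0\le c<C$, the increments $\gamma_{c+1}-\gamma_c$ are at least $50$, and each is $100$ less than the one before. Let $d_c(k)$ be the depth of class $k$ at step $c$. For $k\ge1$ define
$$m^0_k=0,\qquad m^{c+1}_k=-\gamma_{c+1}-10\,d_c(k),\qquad m_k=m^C_k.$$
Then $-\gamma_c-20\le m^c_k\le-\gamma_c$. Set $s=0$ for roots. The template has the following columns, with all unlisted entries equal to $-\infty$.

- One *majority column* has weight $0$ and entry $0$ in class $0$.
- For each $c$ and $k\ge1$, a *floor column* has weight $m^{c+1}_k+s$ and entry $-m^c_k$ in class $k$.
- For each $c$ and each $k$ with parent $p$, a *link column* has weight $m^{c+1}_k+t$. Its entries are $-m^c_k+\theta-t$ in class $k$ and $-m^c_p$ in class $p$.

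In addition, every floor and link column of a step $c<C-1$ has entry $-11$ in class $0$.

The majority column and the floor columns of step $C-1$ give claim 1. The majority column also gives $\hat h(z)_0=0$ for all $z$. So $\hat z^c_0=0$ for every $c$ when $b_0=0$, which proves claim 2. From now on $b_0=0$ and $k\ge1$.

*Upper bounds.* Suppose $b_k\le6$ for all $k$. We show by induction that $\hat z^c_k\le m^c_k+11$. This holds for $c=0$. Assume it at step $c$, and consider the contributions to class $k$.

- A column of a later step contributes at most its weight, which is at most $-\gamma_{c+1}-45$.
- A column of an earlier step $c'$ has entry $-11$ in class $0$. It therefore contributes at most
$$(-\gamma_{c'+1}+5)+(\gamma_{c'}+30)+(-\gamma_c+11)+11\le-\gamma_{c+1}-43.$$
- A link column of step $c$ in which $k$ is the parent has weight at most $m^{c+1}_k-10+5$.

All of these contributions are at most $m^{c+1}_k-5$. The remaining ones come from the floor and link columns of $(c,k)$, whose weights are at most $m^{c+1}_k+5$. Hence

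$$\hat h(\hat z^c)_k\le m^{c+1}_k+5,\tag{4.1}$$

and the induction continues.

*Exact values.* Suppose $|b|_\infty\le6$, so that $|x^c|_\infty\le11$. We show by induction that $\hat z^c_k=m^c_k+x^c_k$. Given this at step $c$, the entry in class $0$ does not change the maximum in any column of step $c$. The floor and link columns of $(c,k)$ then contribute
$$m^{c+1}_k+s\qquad\text{and}\qquad m^{c+1}_k+\min(t,\ x^c_k-x^c_p+\theta).$$
The larger of these, or the first alone for a root, is $m^{c+1}_k+f_c(x^c)_k$. This is at least $m^{c+1}_k-5$, so no other column contributes more.

*The second hypothesis.* Suppose $|\hat B(b)-m|_\infty\le1$. The floor column of $(C-1,k)$ has a single finite entry, so $\hat h(\hat z^{C-1})_k\ge m_k-5$. Hence $b_k\le6$ for all $k$. Now (4.1) applies and gives $b_k\ge-6$. So the first hypothesis holds. □

**Remark 4.9.** The bound $\Lambda$ does not depend on $K$. This is what keeps the batch size polynomial in chapter 5.

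## 4.5 The Classification

**Theorem 4.10.** *For $K\ge2$ and $C\ge0$, the following are equivalent.*

1. *$(K-2)(C-2)\le1$.*
2. *The layer is invertible for every $N$ and every $\pi_0$.*
3. *For every $\pi_0$ and every finite data set with one-hot labels, each local minimum of the loss of the one-layer network is global.*

*Proof.* Theorem 3.2 and corollary 3.3 show that 1 implies 2 and 3.

If 1 fails, then either $K\ge3$ and $C\ge4$, or $K\ge4$ and $C=3$. Take the template of example 4.6 or 4.7 respectively. For each further class $k$, set $\nu_k=0$ and add a column of weight $0$ whose only finite entry is a $0$ in class $k$. This adds a childless root to the program, so $\hat B$ folds.

Realize the template with $H$ large and $\pi_0=\sigma(\tau\nu)$. Since $\max_k\nu_k=0$, we have $|\mu_0-\tau\nu|_\infty\le\log K$. By lemma 4.2, $\tau^{-1}B_A(\tau b)\to\hat B(b)$ uniformly near $b=0$ as $q\to\infty$. So $B_A$ folds for large $q$. By lemma 4.4, both 2 and 3 fail. □

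**Theorem 4.11.** *Suppose $K\ge5$ and $C\ge3$, or $K\ge4$ and $C\ge4$. Then for every $\pi_0$ there is a batch size at which the layer is not invertible. There is also a data set with one-hot labels on which the one-layer network has a local minimum that is not global.*

*Proof.* Examples 4.6 and 4.7, with childless roots added if necessary, give a bent program on $K-1$ classes. By lemma 4.8, there is a template with $\nu=0$ whose map $\hat B$ folds. Here class $0$ acts as one more childless root. For fixed $\pi_0$, the error in lemma 4.2 tends to zero as $q\to\infty$. Lemma 4.4 then applies. □

# Chapter 5. The Cost of Inversion

## 5.1 Circuits as Forest Programs

With two classes or more available for each gate, the feedback behind a fold can carry out a computation.

**Lemma 5.1.** *Let $C\ge3$. From an instance of Pure-Circuit one can construct, in polynomial time, a forest program with the following property. Every rational $b$ with $|x^C(b)|_\infty\le r:=1/300$ yields a solution of the instance in polynomial time.*

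*Proof.* We first build a network of *units*. Each unit $i$ has two input units $j,l$, which may coincide, and an offset $\theta_i\in\{-1,0,1,2\}$. The program has a reference class $o$ and two classes $i,i'$ for each unit.

In the first $C-3$ steps all classes are roots, so $x^{C-3}=b$. The last three steps are as follows, with all unlisted classes being roots.

| step | parents | $\theta$ | $[s,t]$ |
|---|---|---|---|
| $C-3$ | $i$ has parent $o$, and $i'$ has parent $j$ | $0$ | $[-5,5]$ |
| $C-2$ | $i'$ has parent $l$ | $0$ | $[-5,5]$ |
| $C-1$ | $i$ has parent $i'$ | $\theta_i$ | $[-1,1]$ |

If $|x^C|_\infty\le r$, the last step shows that $|b_o|,|b_{i'}|\le r$ and $|b_i|\le1+r$. The bounds $\pm5$ are then never reached, and
$$\begin{aligned}x^{C-2}_i&=2b_i-b_o,&\qquad x^{C-2}_{i'}&=2b_{i'}-b_j,\\ x^{C-1}_i&=b_i,& x^{C-1}_{i'}&=3b_{i'}+b_o-b_j-2b_l.\end{aligned}$$
Put $S_i=b_j+2b_l+\theta_i$ and $\eta=5r=1/60$. The last step now gives $\big|b_i+[b_i+S_i]_{-1}^1\big|\le\eta$. The function $u\mapsto u+[u+S_i]_{-1}^1$ has slope at least one and vanishes at $-[S_i/2]_{-1}^1$. Hence

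$$\big|b_i+[S_i/2]_{-1}^1\big|\le\eta.\tag{5.1}$$

Give unit $i$ the value $1$ if $b_i\ge1-\eta$, the value $0$ if $b_i\le-1+\eta$, and $\bot$ otherwise.

An *inverter* is a unit with $j=l$ and $\theta_i=0$, so that $S_i/2=\frac32b_j$. By (5.1), an inverter turns an input of magnitude at least $11/24$ into an output of opposite sign and magnitude at least $2/3$. It turns an input of magnitude at least $2/3$ into an output of opposite sign and magnitude at least $1-\eta$.

For a NOR gate, use a unit with the two given inputs and offset $2$, followed by two inverters. If both inputs have value $0$, then $S_i\le-1+3\eta$, so $b_i\ge11/24$. If one has value $1$, then $S_i\ge1-3\eta$, so $b_i\le-11/24$. In both cases the second inverter has the required value.

For a PURIFY gate with input $j$, use two units with $l=j$ and offsets $1$ and $-1$. Follow each by three inverters. The two sums are $3b_j\pm1$, and at least one has magnitude at least $1$. That chain ends with a value in $\{0,1\}$. If $j$ has a value in $\{0,1\}$, both sums have magnitude at least $1$ and the sign of $b_j$. After four changes of sign, both chains end with the value of $j$.

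Identify each node of the circuit with the last unit of the chain that produces it. All gates are then satisfied. □

## 5.2 Hardness for Three or More Steps

A hardness proof must control every approximate preimage, including any that lie far from the intended ones. The next lemma provides this control.

**Lemma 5.2.** *For all logits $A$ and $A'$, the following hold.*

1. $\|\mu_C(A)-\mu_C(A')\|\le2^{C+1}\max_n\|a_n-a'_n\|$.
2. $\pi_{C,k}\ge N^{-C}\pi_{0,k}\max_nY_C(A)_{kn}$.

*Proof.* Let $e_c=\|\mu_c(A)-\mu_c(A')\|$. By (2.1), $e_{c+1}\le2\big(e_c+\max_n\|a_n-a_n'\|\big)$, and $e_0=0$. This gives claim 1.

For claim 2, put $Q_{c,n}=\sum_k\pi_{c,k}F_{kn}$. Keep only the $n$-th term of (2.2) and apply the Cauchy–Schwarz inequality:
$$Q_{c+1,n}\ge\frac{\sum_k\pi_{c,k}F_{kn}^2}{NQ_{c,n}}\ge\frac{Q_{c,n}}N.$$
So $Q_{C,n}\ge N^{-C}\pi_{0,k}F_{kn}$. Substitute this into $Y_C(A)_{kn}=\pi_{C,k}F_{kn}/Q_{C,n}$. □

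**Theorem 5.3.** *For each fixed $C\ge3$, the inversion problem, with $K$ and $N$ part of the input, is PPAD-hard. This holds even for uniform $\pi_0$ and $\epsilon=1$.*

*Proof.* Given a Pure-Circuit instance, form the program of lemma 5.1. Then form the template and the vector $m$ of lemma 4.8. Put
$$\rho=\Lambda+6+C(\Lambda+1),$$
and fix an integer $H\ge\max\big(\Lambda,H_0(\Lambda,C,\rho)\big)$. These constants depend only on $C$.

Let $q=(2CK)^d$, where the positive integer $d=d(C)$ is so large that for all $K\ge2$,

$$2^{C+4}+2^{C+1}\log(2CK^3)\le r\tau.\tag{5.2}$$

Let $A$ be the realized batch. Its size $N\le q^{\Lambda+1}$ is polynomial in $K$. The instance of the inversion problem is
$$Y=\sigma(A+\tau m).$$
Each entry of $Y$ is a power of $q$ divided by a sum of powers of $q$. So $Y$ is rational and can be written down in polynomial time.

Let $A'$ be any solution with $\epsilon=1$, and put $\mu'=\mu_C(A')$. From the first columns of $A'$ and $A$, compute a rational $b$ with $b_0=0$ and $\|\tau b-(a'_1-a_1)\|\le1$. By (3.2), $\|a'_n+\mu'-a_n-\tau m\|\le2$ for every $n$. Therefore

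$$\|\tau b+\mu'-\tau m\|\le3,\qquad \|a'_n-a_n-\tau b\|\le5.\tag{5.3}$$

Part 1 of lemma 5.2 gives $\|\mu'-\mu_C(A+\tau b)\|\le10\cdot2^C$. Hence

$$\|B_A(\tau b)-\tau m\|\le2^{C+4}.\tag{5.4}$$

Next we bound $b$. Since $H\ge\Lambda$, claim 1 of lemma 4.8 gives each class a column in which it has the largest entry of $Y$. So every row of $Y_C(A')$ has an entry of size at least $1/(eK)$. Part 2 of lemma 5.2 yields
$$\|\mu'\|\le\log\big(eK^2N^C\big)\le\big(3+C(\Lambda+1)\big)\tau.$$
Together with (5.3) and $\tau\ge1$, this gives $|b|_\infty\le\|b\|\le\rho$.

Lemma 4.2 now applies, with $|\mu_0|_\infty=\log K$ and $M\le2CK$. Combined with (5.2) and (5.4), it gives $\|\hat B(b)-m\|\le r$. The entry of $\hat B(b)-m$ in class $0$ is zero, so $|\hat B(b)-m|_\infty\le r$.

By claim 3 of lemma 4.8, $|x^C|_\infty\le r$. Lemma 5.1 then produces a solution of the circuit, and theorem 2.5 completes the proof. □

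**Corollary 5.4.** *Fix $C\ge3$ and take $\pi_0$ uniform. Given a data set with one-hot labels and any number of classes, it is PPAD-hard to find parameters of the one-layer network whose loss is within $\delta$ of the infimum. This holds even when $1/\delta$ is polynomially bounded in the size of the data set.*

*Proof.* In the instance above, every entry of $Y$ is at least $y=q^{-H-2\Lambda}/K$, and $1/y$ is polynomial in $K$. Let $J=\lceil4/y\rceil$. Round each entry of $Y$ up or down to a multiple of $1/J$, keeping the column sums equal to one. This gives $T\in\mathcal Y$ with $|T_{kn}-Y_{kn}|\le y/4$.

Use the data set $\mathcal D_T$ and $\delta=y^2/(8N)$. By example 2.1 and lemma 2.3, parameters within $\delta$ of the infimum satisfy $D(T,Y')\le\delta$, where $Y'=Y_C(W+b)$. Pinsker's inequality gives $|Y'_{kn}-T_{kn}|\le y/4$. Hence $|Y'_{kn}-Y_{kn}|\le Y_{kn}/2$, and $W+b$ solves (3.2) with $\epsilon=1$. □

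**Remark 5.5.** On these data sets the optimal predictions are simply the label frequencies $T$, and the optimal loss is their entropy. Only the parameters are hard to find.

The difficulty also depends on stopping the iteration early. Let $Y\in\mathcal Y$ have rank $K$ and row means $\bar Y_k$, and put $F_{kn}=Y_{kn}/\bar Y_k$. Then $\bar Y$ is an interior fixed point of (2.2). The convergence theorem for this iteration [Coa20, Theorem 3.8] gives $Y_C(\log F)\to Y$ as $C\to\infty$. So for such $Y$ the fully converged layer has an explicit preimage.

## 5.3 Summary of Conclusions

This paper determined the pairs $(K,C)$ for which responsible softmax is always invertible. On one batch, two steps of responsibility only reparametrize a softmax network with a final bias, and the change can be undone efficiently. With four or more classes, a third step can fold the logit space and create local minima that are not global. When the number of classes may grow, it also makes inversion and training PPAD-hard. This gives a structural reason to choose $C\le2$.

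The negative results describe the worst case. Their batches are highly imbalanced, and the polynomial batch size in theorem 5.3 has a very large exponent. We do not claim that folds caused the irregular classification regions reported for large $C$ in [Coa20].

Three questions remain for future work.

- For a prescribed $\pi_0$, such as the uniform one, our theorems do not decide invertibility when $(K,C)=(4,3)$, or when $K=3$ and $C\ge4$.
- The local minima constructed here use inputs that are repeated with different labels. We do not know whether such minima occur when every sample has a one-hot label and its own free logits.
- Training on several minibatches, with $\pi_0$ carried from one to the next, is not covered by corollary 3.3.
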